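# A Short Proof of the Fixed-Budget Error Bound for Multi-task Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Keywords:** Multi-task learning, Best-arm identification, Fixed budget, Linear bandits

## Summary

The main theorem of Mukherjee, Xie and Nowak (2025) bounds the error probability of their algorithm FB-DOE on linear bandits that share a low-dimensional representation. As printed, that theorem is false, so the literal statement cannot be proved. We give a counterexample and then prove the claimed bound in two ways: for FB-DOE itself under explicit extra conditions, and for an amended algorithm under the original hypotheses.

## Contribution(s)

1. We prove the claimed bound for FB-DOE with three short lemmas.
   **Context:** We need unit noise variance and a number of tasks that grows with the E-optimal design value. The original argument uses fourteen lemmas.
2. We prove the claimed bound without these extra conditions for a variant, FB-DOE+.
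   **Context:** This takes two more lemmas, based on the known exchange argument for volumetric spanners.
3. We show that FB-DOE cannot satisfy the bound under the printed hypotheses alone.
   **Context:** The counterexample has Gaussian noise and latent dimension two.

## Abstract

We consider fixed-budget best-arm identification in $M$ linear bandits whose parameters lie in a common $k$-dimensional subspace of $\mathbb R^d$. We give a short proof that, with enough tasks and samples, the error probability is at most $Me^{O(k)}\exp(-n/(192H\log_2k))$. Here $n$ is the number of rounds and $H$ depends only on the best $k$ arms of each task. One net argument controls the learned subspace, and one least-squares inequality controls each elimination phase. This establishes the bound announced by Mukherjee, Xie and Nowak, after a correction to either the hypotheses or the algorithm. We show that some correction is necessary.

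## 1 Introduction

Multi-task representation learning (MTRL) pools data from related tasks so that each can be solved in a small dimension. Du et al. (2023) developed this approach for fixed-confidence pure exploration. For a single task and a fixed budget, Yang & Tan (2022) combined G-optimal design with the sequential halving of Karnin et al. (2013). Mukherjee, Xie and Nowak (2025), henceforth MXN, joined the two methods in FB-DOE. Their main result for linear bandits, Theorem 2, asserts an error probability of

$$\widetilde O_{\omega,L}\Big(\exp\Big(-\frac{Mn}{\log_2d}\Big)+M\exp\Big(-\frac{n}{H\log_2k}\Big)\Big). \tag{1}$$

The notation is defined in Section 2. Their Remark A.20 makes the second term explicit as

$$M\exp\Big(-\frac{n}{192H\log_2k}+\frac{CL^4}{k\omega^2}\Big). \tag{2}$$

Their argument uses a truncated matrix Bernstein inequality, the Davis–Kahan theorem, a perturbation expansion of inverse design matrices, and a count of misranked arms. We know of no other proof. The general reduction from fixed confidence of Balagopalan et al. (2026) loses a logarithm of the budget in the exponent, so it does not yield (1).

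The argument also contains an error. Lemma A.6 of MXN asserts an estimation error of order $e^{-Mn/2}$, whereas Gaussian noise causes fluctuations of order $(Mn)^{-1/2}$. This leaves a question:

> When does (1) hold, and how little is needed to prove it?

We answer it as follows.

**1)** FB-DOE can violate (1) under the printed hypotheses (Theorem 1).

**2)** With unit-variance noise, FB-DOE satisfies (1) once the condition "$M\gg d$" is replaced by $M\gtrsim kL^2\rho$, where $\rho$ is the E-optimal design value (Theorem 2(a)).

**3)** FB-DOE+ satisfies (1) for $M\gtrsim d$ and arbitrary 1-sub-Gaussian noise (Theorem 2(b)).

The proof is short because it never compares learned features with true features. Given the first stage, the second is a slightly misspecified linear bandit. In dimension $r$, least squares magnifies misspecification by $\sqrt r$, as in Lattimore et al. (2020). The gaps that matter in that phase are at least of order $\sqrt{r/H}$, so the two factors $\sqrt r$ cancel.

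The other ingredients also have precedents. The subspace rate in Lemma A.2 is of the type obtained by Cai & Zhang (2018) and Cai et al. (2026) through perturbation theory. We derive it using a normalization familiar from ridge regression. FB-DOE+ borrows the two-batch moment estimator of Kong et al. (2020), the volumetric spanners of Hazan et al. (2014), and the penalty outside an estimated subspace of Jun et al. (2019). Regularized designs are studied by Camilleri et al. (2021).

## 2 MTRL Linear Bandits with a Fixed Budget

### 2.1 Preliminaries

A finite arm set $\mathcal X$ spans $\mathbb R^d$, and $\|x\|\le L$ on $\mathcal X$. Task $m\in[M]$ has parameter $\theta_m=Bw_m$, where $B\in\mathbb R^{d\times k}$ has orthonormal columns, $\|w_m\|\le1$ and $2\le k<d$. Pulling $x$ in task $m$ returns $x^\top\theta_m$ plus independent 1-sub-Gaussian noise. A random vector $\xi$ is *$\sigma$-sub-Gaussian* if $\mathbb Ee^{v^\top\xi}\le e^{\sigma^2\|v\|^2/2}$ for all $v$.

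As in Section 2.1 of MXN, a round consists of one pull in every task. There are $n$ rounds (see Remark A.6). Each task has a unique best arm, and $P_{\rm err}$ is the probability of misidentifying at least one of them. Let $\Delta_{m,i}$ be the gap of the $i$-th best arm of task $m$, and put

$$\Delta=\min_m\Delta_{m,2},\qquad H=\max_m\max_{2\le i\le k}\frac{i}{\Delta_{m,i}^2},\qquad \rho=\min_b\Big\|\Big(\sum_xb_xxx^\top\Big)^{-1}\Big\|.$$

The minimum is over distributions $b$ on $\mathcal X$, and a minimizer is an *E-optimal design*. MXN write $H_{2,\rm lin}$, $\rho^E$ and $L_x$ for $H$, $\rho$ and $L$.

### 2.2 Lower Bound for FB-DOE

The algorithm and assumptions in the next statement are recalled in Sections 2.3 and 2.4.

**Theorem 1 (Lower bound).** *Let $d\ge5$, let $M$ be even, and let $\rho\ge d$. There is an instance with standard Gaussian noise and E-optimal value $\rho$ that satisfies Assumptions 2.1 and 2.2 with $k=H=2$, $L=\Delta=c_0=1$ and $\omega=1/2$, on which FB-DOE has*

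$$P_{\rm err}\ge\exp(-Mn/\rho)\qquad\text{for all sufficiently large }n.$$

**Discussion 1.** The budget condition (3) of MXN, stated below, holds for all large $n$. The exponents in (1) do not involve $\rho$. Hence, however large $M$ is compared with $d$, a large enough $\rho$ contradicts (1). Factors polynomial in $n$ and other absolute constants in the exponents do not change this.

### 2.3 The Algorithms FB-DOE and FB-DOE+

Both algorithms give half of the rounds to each of two stages. FB-DOE+ uses the following design. For an orthogonal projector $Q$ with kernel of dimension $p\ge1$, a *$Q$-spanner* is a list of arms $z_1,\dots,z_{4p}$, with repetitions allowed, that maximizes the determinant of

$$\Sigma=\sum_jz_jz_j^\top+12Q.$$

#### 2.3.1 Stage 1: Estimating the subspace

Both algorithms estimate $Z=\frac1M\sum_m\theta_m\theta_m^\top$.

**FB-DOE** takes an E-optimal design $b$ and pulls each arm $x$ exactly $\lceil b_xn/2\rceil$ times per task. With $V=\sum_x\lceil b_xn/2\rceil xx^\top$ and least-squares estimates $\hat\theta_m$, it sets

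$$\hat Z=\frac1M\sum_m\hat\theta_m\hat\theta_m^\top-V^{-1}.$$

**FB-DOE+** takes a $0$-spanner and works from then on in the coordinates $x\mapsto\Sigma^{-1/2}x$, $\theta\mapsto\Sigma^{1/2}\theta$. In each task it collects two batches, each with $\lceil n/(16d)\rceil$ pulls of every $z_j$. From the two least-squares estimates it forms

$$\hat Z=\operatorname{sym}\Big(\frac1M\sum_m\hat\theta_m\hat\theta_m'^\top\Big),\qquad\operatorname{sym}A=\tfrac12(A+A^\top).$$

In both cases $\hat B$ consists of the top $k$ left singular vectors of $\hat Z$, and $\hat Q=I-\hat B\hat B^\top$.

#### 2.3.2 Stage 2: Eliminating arms in each task

There are $R=\lceil\log_2k\rceil$ phases, and initially all arms are active. Phase $\ell$ computes estimates $\hat\mu(x)$ from fresh samples and keeps the $s_\ell=\lceil k/2^\ell\rceil$ active arms with the largest estimates. The last survivor is returned. The nominal phase length is

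$$N=\frac1R\Big(\frac n2-D-\sum_{\ell=1}^{R-1}s_\ell\Big),$$

where $D=\min\{|\mathcal X|,k(k+1)/2\}$ for FB-DOE and $D=4k$ for FB-DOE+. The subtracted terms pay for rounding.

A *least-squares phase with features $g(x)$* computes a G-optimal design $b$ for the active features within their span, using at most $k(k+1)/2$ arms. It pulls each $x$ exactly $\lceil b_xN\rceil$ times, fits $\hat w$ in that span by least squares, and sets $\hat\mu(x)=g(x)^\top\hat w$.

**FB-DOE** uses least-squares phases throughout, with $g(x)=\hat B^\top x$.

**FB-DOE+** begins with a *spanner phase*. It takes a $\hat Q$-spanner, pulls each entry $z_j$ exactly $\lceil N/(4k)\rceil$ times, records the average reward $\bar r_j$, and sets $\hat\mu(x)=x^\top\Sigma^{-1}\sum_jz_j\bar r_j$. Its remaining phases are least-squares phases with $g(x)=x$.

### 2.4 Probability of Error

We use the two assumptions of MXN.

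**Assumption 2.1 (Task diversity).** $\frac1M\sum_mw_mw_m^\top\succeq\frac{c_0}kI$ for some $c_0>0$.

**Assumption 2.2 (Latent design).** The G-optimal design $b$ for the features $B^\top x$ satisfies $\sum_xb_xB^\top xx^\top B\succeq\omega I$ for some $\omega>0$.

**Theorem 2.** *There are constants $c=c(c_0)>0$ and $c'=c'(c_0,L)$ with the following property. Suppose that Assumptions 2.1 and 2.2 hold and that*

$$Mn\ge\frac{c'L^4k^2d^2\rho^2\log^2(2d)}{\omega^2\Delta^2}. \tag{3}$$

*Consider either*

*(a) FB-DOE, with noise of unit variance, and $M_0=kL^2\rho$; or*

*(b) FB-DOE+, with no further condition on the noise, and $M_0=d$.*

*Then*

$$P_{\rm err}\le4\exp\Big(-\frac{cMn}{M_0H}\Big)+M\exp\Big(-\frac{n}{192H\log_2k}+(4+L^2)k\Big). \tag{4}$$

*If $M\ge M_0/c$, the first term can be deleted.*

**Discussion 2.** Taking traces in Assumption 2.2 gives $\omega\le L^2/k$, so $k\le L^4/(k\omega^2)$. For $M\ge M_0/c$, the whole error probability is therefore at most (2) with $C=4+L^2$, and (1) follows. The bound includes the first elimination phase, which the final summation in MXN omits, and it does not depend on $|\mathcal X|$.

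In case (b), the requirement on $M$ is MXN's standing assumption $M\gg d$. Even $M\ge d$ gives (1), with a constant depending on $c_0$ in the exponent.

In case (a), Theorem 1 shows that the first exponent in (4) has the right dependence on $M$, $n$ and $\rho$. Unit variance is what makes the correction $-V^{-1}$ unbiased. Du et al. (2023), from whom MXN take the estimator, assume it explicitly.

**Proof (Overview).** Complete proofs are in Appendix A.

**Step 1 (Subspace).** A net argument places $\hat Z$ between $\frac12(Z-\delta I)$ and $\frac12(3Z+\delta I)$ for a small $\delta$. This makes every residual $\hat Q\theta_m$ small (Lemma A.2).

**Step 2 (One phase).** With high probability, all estimates in phase $\ell$ are then within $\frac12\sqrt{s_\ell/H}$ of the true means (Lemma A.3, and Lemma A.5 for the spanner phase).

**Step 3 (Elimination).** Among any $s_\ell$ suboptimal arms, one has a gap larger than $\sqrt{s_\ell/H}$. So the best arm survives.

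## 3 Conclusions and Future Directions

The bound (1) follows from a subspace estimate and a misspecified least-squares estimate, once either the hypotheses or the algorithm are corrected. We do not know whether the factor $k$ in $M_0$ is needed for FB-DOE. We make no claim about the lower bound or the bilinear theorem of MXN.

## A Appendix

### A.1 Standard Facts

The proof of Theorem 2 uses three textbook results.

**(F1) Kiefer–Wolfowitz** (Lattimore & Szepesvári, 2020, Theorem 21.1). If finitely many vectors $g$ span $\mathbb R^r$, a G-optimal design $b$ satisfies $g^\top(\sum_hb_hhh^\top)^{-1}g\le r$ for each of them. There is such a design with at most $r(r+1)/2$ support points.

**(F2) Nets** (Vershynin, 2018, Sections 4.2 and 4.4). There is a set $\mathcal N$ of at most $9^d$ unit vectors such that $\|A\|\le2\max_{z\in\mathcal N}|z^\top Az|$ for every symmetric $d\times d$ matrix $A$.

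**(F3) Scalar Bernstein** (Vershynin, 2018, Lemma 2.7.7 and Corollary 2.8.3). Let $(\zeta_m,\zeta_m')$, $m\in[M]$, be independent pairs of 1-sub-Gaussian variables, with arbitrary dependence within a pair. For an absolute constant $c_2>0$ and all $t>0$,

$$\mathbb P\Big(\Big|\frac1M\sum_m(\zeta_m\zeta_m'-\mathbb E\zeta_m\zeta_m')\Big|>t\Big)\le2e^{-c_2M\min(t,t^2)}.$$

The next lemma is also standard. Its proof follows Hsu et al. (2012).

**Lemma A.1.** *If $\eta$ is a 1-sub-Gaussian vector and $\Pi$ is a fixed orthogonal projector of rank $r$, then $\mathbb P(\|\Pi\eta\|^2>t)\le2^re^{-3t/8}$.*

*Proof.* For an independent standard Gaussian vector $\gamma$,

$$\mathbb Ee^{\frac38\|\Pi\eta\|^2}=\mathbb Ee^{\frac{\sqrt3}2\gamma^\top\Pi\eta}\le\mathbb Ee^{\frac38\|\Pi\gamma\|^2}=2^r.$$

Apply Markov's inequality. ∎

### A.2 Proof of the Lower Bound

*Proof of Theorem 1.* **Step 1 (The instance).** Put $\beta=(\rho-d+1)^{-1/2}$ and

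$$\mathcal X=\{\pm e_1,\dots,\pm e_{d-1},\beta e_d\}.$$

Let $\theta_m=e_1$ for odd $m$ and $\theta_m=e_2$ for even $m$. The stated values of $k,H,L,\Delta,c_0,\omega$ are immediate.

Every design matrix has the form $\operatorname{diag}(p_1,\dots,p_{d-1},\beta^2p_d)$ with $\sum_ip_i=1$. Its least diagonal entry is largest exactly when all diagonal entries equal $1/(d-1+\beta^{-2})=1/\rho$. So the E-optimal value is $\rho$, and $V$ is diagonal with entries in $[\frac n{2\rho},\frac n{2\rho}+2]$. The estimates $\hat\theta_m\sim\mathcal N(\theta_m,V^{-1})$ are independent.

**Step 2 (An event that forces an error).** Let $\tilde\theta_m=e_3$ for odd $m$ and $\tilde\theta_m=e_4$ for even $m$. Let $E$ be the event that $\|\hat\theta_m-\tilde\theta_m\|\le a$ for all $m$, where $0<a\le1/2$. On $E$,

$$\|\hat Z-\tfrac12(e_3e_3^\top+e_4e_4^\top)\|\le3a+\|V^{-1}\|.$$

The top two singular values of $\frac12(e_3e_3^\top+e_4e_4^\top)$ are separated from the rest, so the top singular subspace is continuous there. We can therefore fix $a$ so that, on $E$ and for large $n$, every unit vector $v$ in the range of $\hat B$ is within $1/4$ of $\operatorname{span}(e_3,e_4)$. Such a vector has $v_1\le1/4<\max(|v_3|,|v_4|)$.

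Since $k=2$, there is one phase. It returns an arm maximizing $x^\top\hat B\hat w$, and $\hat w\ne0$ almost surely. On $E$ this arm is not $e_1$, so task 1 is answered incorrectly.

**Step 3 (Its probability).** The ball of radius $a$ about $\tilde\theta_m$ lies within distance $2$ of $\theta_m$. On it, the density of $\hat\theta_m$ is at least $(2\pi)^{-d/2}(\det V)^{1/2}e^{-n/\rho-4}$. As $\det V\to\infty$, the ball has probability at least $e^{-n/\rho}$ for large $n$. Independence gives $\mathbb P(E)\ge e^{-Mn/\rho}$. ∎

### A.3 Proof of the Upper Bound

Case (a) needs only Lemmas A.1–A.3.

**Lemma A.2 (Subspace).** *Suppose that $Z=\frac1M\sum_m\theta_m\theta_m^\top$ has rank at most $k$ and that $\theta_m\theta_m^\top\preceq\kappa Z$ for all $m$. Let $(\xi_m,\xi_m')$ be independent pairs of $\sigma$-sub-Gaussian vectors, where $\xi_m'=\xi_m$ is allowed, and let*

$$\hat Z=\operatorname{sym}\frac1M\sum_m\big[(\theta_m+\xi_m)(\theta_m+\xi_m')^\top-\mathbb E\xi_m\xi_m'^\top\big].$$

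*Let $\hat Q$ project onto the orthogonal complement of its top $k$ left singular vectors. There is an absolute constant $c_1>0$ such that, for every $y>0$,*

$$\mathbb P\Big(\max_m\|\hat Q\theta_m\|^2>2\kappa\sigma^2y\Big)\le4\cdot9^de^{-c_1M\min(y,y^2)}.$$

*Proof.* Put $\delta=\sigma^2y$ and $S=(Z+\delta I)^{-1/2}$. Fix a unit vector $z$ and let $v=Sz$, so that $v^\top Zv+\delta\|v\|^2=1$. The numbers $a_m=v^\top\theta_m$ then satisfy $\sum_ma_m^2\le M$, and $\zeta_m=v^\top\xi_m$ and $\zeta_m'=v^\top\xi_m'$ are $y^{-1/2}$-sub-Gaussian. We have

$$v^\top(\hat Z-Z)v=\frac1M\sum_ma_m(\zeta_m+\zeta_m')+\frac1M\sum_m(\zeta_m\zeta_m'-\mathbb E\zeta_m\zeta_m').$$

The first average is $2(My)^{-1/2}$-sub-Gaussian, and (F3) applies to the second after rescaling. So each exceeds $1/8$ in absolute value with probability at most $2e^{-c_1M\min(y,y^2)}$. By (F2), outside an event of the stated probability we have $\|S(\hat Z-Z)S\|\le1/2$, that is,

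$$\tfrac12(Z-\delta I)\preceq\hat Z\preceq\tfrac12(3Z+\delta I).$$

Thus no eigenvalue of $\hat Z$ is below $-\delta/2$, and at most $k$ are above $\delta/2$. Its $(k+1)$-th singular value, which equals $\|\hat Q\hat Z\|$, is therefore at most $\delta/2$. For every unit vector $z$ in the range of $\hat Q$,

$$(z^\top\theta_m)^2\le\kappa\,z^\top Zz\le\kappa(2z^\top\hat Zz+\delta)\le2\kappa\delta.\qquad∎$$

From now on put $\varepsilon=1/(125\sqrt H)$. Call phase $\ell$ of task $m$ *accurate* if

$$|\hat\mu(x)-x^\top\theta_m|\le\tfrac12\sqrt{s_\ell/H}\qquad\text{for every active arm }x.$$

Since $\frac13+\frac1{50}<\frac1{\sqrt8}$, a phase is accurate whenever all its errors are at most

$$\sqrt{2s_\ell}\,\Big(\frac1{3\sqrt H}+\frac52\varepsilon\Big). \tag{5}$$

Probabilities concerning a phase are conditional on everything observed before it.

**Lemma A.3 (Least-squares phase).** *Let $N\ge k^2$. Suppose that the active features span a space of dimension $r\le\min(k,2s_\ell)$, and that some $w$ satisfies $|x^\top\theta_m-g(x)^\top w|\le\varepsilon$ for all active $x$. Then the phase is accurate with probability at least $1-2^ke^{-N/(24H)}$.*

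*Proof.* Project $w$ onto the span and identify the span with $\mathbb R^r$. If $r=0$, every error is at most $\varepsilon$. Otherwise let $G$ have one row $g(x)^\top$ for each pull. It has at most $N+k^2\le2N$ rows, and (F1) gives $g(x)^\top(G^\top G)^{-1}g(x)\le r/N$ for all active $x$.

The reward vector is $Gw+f+\eta$, where $\|f\|\le\varepsilon\sqrt{2N}$ and $\eta$ is the noise. If $\Pi$ projects onto the column space of $G$, then $G(\hat w-w)=\Pi(f+\eta)$. By Cauchy–Schwarz, for all active $x$ at once,

$$|\hat\mu(x)-x^\top\theta_m|\le\varepsilon+\sqrt{r/N}\,\big(\varepsilon\sqrt{2N}+\|\Pi\eta\|\big).$$

By Lemma A.1, $\|\Pi\eta\|^2\le N/(9H)$ with the stated probability. The right side is then at most (5), because $1+\sqrt2<5/2$. ∎

The next two lemmas concern FB-DOE+. The first adds a penalty to the exchange argument of Madan et al. (2019) and Bhaskara et al. (2023).

**Lemma A.4 (Spanner).** *If $\|Qx\|\le1$ on $\mathcal X$, then a $Q$-spanner satisfies $x^\top\Sigma^{-1}x\le1/2$ on $\mathcal X$.*

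*Proof.* Some $p$ arms have projections spanning $\ker Q$, so the maximal determinant is positive. Write $W=\sum_jz_jz_j^\top$, and let $v_1,\dots,v_{d-p}$ be an orthonormal basis of the range of $Q$. By Cauchy–Schwarz,

$$12\,v_i^\top\Sigma^{-1}v_i\ge\frac{12}{12+v_i^\top Wv_i}\ge1-\frac{v_i^\top Wv_i}{12}.$$

Summing over $i$ gives

$$\sum_jz_j^\top\Sigma^{-1}z_j=d-12\operatorname{tr}(\Sigma^{-1}Q)\le p+\frac{\operatorname{tr}(QW)}{12}\le\frac{4p}3.$$

So $h=z_j^\top\Sigma^{-1}z_j\le1/3$ for some $j$. Put $\Sigma'=\Sigma-z_jz_j^\top\succ0$. Replacing $z_j$ by $x$ multiplies the determinant by $(1-h)(1+x^\top\Sigma'^{-1}x)$, which is at most $1$ by maximality. Hence $x^\top\Sigma^{-1}x\le x^\top\Sigma'^{-1}x\le h/(1-h)\le1/2$. ∎

**Lemma A.5 (Spanner phase).** *If $N>0$ and $\|\hat Q\theta_m\|\le\varepsilon\sqrt k$, then the first phase of FB-DOE+ is accurate with probability at least $1-16^ke^{-N/(48H)}$.*

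*Proof.* By Lemma A.4 with $Q=0$, all arms have norm at most $1$ in the new coordinates. So the lemma also applies to the $\hat Q$-spanner. For an arm $x$, put $a_j=z_j^\top\Sigma^{-1}x$ and $v=12\hat Q\Sigma^{-1}x$. Then

$$x=\sum_ja_jz_j+v,\qquad\|a\|^2+\frac{\|v\|^2}{12}=x^\top\Sigma^{-1}x\le\frac12.$$

Let $\bar\eta\in\mathbb R^{4k}$ be the vector of averaged noises. Since $\hat\mu(x)=\sum_ja_j\bar r_j$,

$$|\hat\mu(x)-x^\top\theta_m|=|a^\top\bar\eta-v^\top\hat Q\theta_m|\le\|\bar\eta\|/\sqrt2+\varepsilon\sqrt{6k}.$$

The vector $\sqrt{N/(4k)}\,\bar\eta$ is 1-sub-Gaussian. Lemma A.1 with $t=N/(18H)$ gives $\|\bar\eta\|^2\le2k/(9H)$ with the stated probability. The error is then at most (5), because $k\le2s_1$ and $\sqrt6<5/2$. ∎

*Proof of Theorem 2.* Taking traces, and using $\Delta\le\Delta_{m,i}\le2L$ for $i\ge2$, we get

$$c_0\le1,\qquad\omega\le\frac{L^2}k,\qquad L^2\rho\ge d,\qquad\frac k{4L^2}\le H\le\frac k{\Delta^2}. \tag{6}$$

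Put $u=n/H$. We may assume $u\ge192(4+L^2)k\log_2k$, since otherwise the last term of (4) exceeds $1$. We have $R\le2\log_2k$ and $\sum_{\ell<R}s_\ell\le2^R-2\le2k-4$. Hence $D+\sum_{\ell<R}s_\ell\le2k^2$, and by (6),

$$N\ge\frac n{4\log_2k}-2k^2\ge k^2. \tag{7}$$

**Stage 1.** The matrix $Z$ has rank $k$, and Assumption 2.1 gives $\theta_m\theta_m^\top\preceq BB^\top\preceq(k/c_0)Z$. The rank and the inequality $\theta_m\theta_m^\top\preceq(k/c_0)Z$ are preserved by changes of coordinates. A least-squares error with design matrix $V$ is $\|V^{-1}\|^{1/2}$-sub-Gaussian. So Lemma A.2 applies with $\kappa=k/c_0$:

- In case (a), take $\xi_m=\xi_m'=\hat\theta_m-\theta_m$ and $\sigma^2=2\rho/n$. Unit variance gives $\mathbb E\xi_m\xi_m^\top=V^{-1}$.
- In case (b), take the errors of the two batches and $\sigma^2=16d/n$. Independence gives $\mathbb E\xi_m\xi_m'^\top=0$.

Choose $y=\alpha u/M_0$ with $\alpha=c_0/(32\cdot125^2)$. Outside the exceptional event of Lemma A.2, every task satisfies

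$$\|\hat Q\theta_m\|\le\varepsilon/L\ \text{ in case (a)},\qquad\|\hat Q\theta_m\|\le\varepsilon\sqrt k\ \text{ in case (b)}. \tag{8}$$

In both cases $1\le M_0\le kL^2\rho$, so (3) and (6) give

$$Mu\ge c'k^3d^2\rho^2\ge c'dM_0^2/L^4.$$

Set $c'=6L^4/(c_1\alpha^2)$ and $c=c_1\alpha/2$. Then $c_1My\ge6d$ and $c_1My^2\ge6du\ge3d+u$. Since $9^d\le e^{3d}$, the probability that (8) fails is at most

$$4e^{-cMu/M_0}+4e^{-u}. \tag{9}$$

**Stage 2.** Condition on a first stage satisfying (8). In case (a), the vector $w=\hat B^\top\theta_m$ has

$$|x^\top\theta_m-g(x)^\top w|=|x^\top\hat Q\theta_m|\le\varepsilon.$$

In the least-squares phases of case (b), $w=\theta_m$ fits exactly. The dimension condition of Lemma A.3 holds because $k\le2s_1$, and $s_{\ell-1}\le\min(k,2s_\ell)$ for $\ell\ge2$. By Lemmas A.3 and A.5, together with (6) and (7), the probability that some phase of some task is inaccurate is at most

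$$MR\,16^ke^{-N/(48H)}\le MR\,16^k\exp\Big(-\frac u{192\log_2k}+L^2k\Big). \tag{10}$$

An accurate phase cannot discard the best arm. If it did, it would keep $s_\ell$ suboptimal arms whose estimates are at least that of the best arm. Since $s_\ell+1\le k$, one of them would have gap at least $\Delta_{m,s_\ell+1}\ge\sqrt{(s_\ell+1)/H}$. This exceeds twice the permitted error, a contradiction.

Thus $P_{\rm err}$ is at most the sum of (9) and (10). The inequality $8+R\,16^k\le(k+1)16^k\le e^{4k}$ gives (4). If $M\ge M_0/c$, then (9) is at most $8e^{-u}$, and the same inequality absorbs all of it into the last term of (4). ∎

**Remark A.6 (Meaning of the budget).** The pseudocode of MXN divides $n$ among the tasks, although their protocol pulls every task in every round. If $n$ counts all pulls, Theorems 1 and 2 apply with $n/M$ in place of $n$ throughout.

Under that reading no algorithm satisfies (1). On the instance of Theorem 1, some task receives at most $n/M$ pulls in expectation. Negating its parameter changes its best arm, preserves all the hypotheses, and costs at most $2n/M$ in Kullback–Leibler divergence. The Bretagnolle–Huber inequality $\mathbb P(E)+\mathbb P'(E^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P,\mathbb P')}$ (Lattimore & Szepesvári, 2020, Theorem 14.2) then gives $P_{\rm err}\ge\frac14e^{-2n/M}$ on one of the two instances.

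**Remark A.7 (Other conventions).** We normalize $\hat Z$ by $1/M$, as its claimed unbiasedness requires. Equation (3) of MXN prints $2/(Mn)$. The appendix statement of their theorem loses the factor $\log_2k$ by substituting $n/2$ for the phase length. We follow their main text and their Remark A.20, which keep it.

Like MXN (Remark A.18), we do not charge for rounding up in Stage 1. For FB-DOE+ this is at most $8d$ pulls per task. When $n\ge16d$, rounding down instead respects the budget exactly. It at most doubles $\sigma^2$, which changes only $c$ and $c'$.
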